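# Large local discovery with hidden variables: a sharp threshold for low-order search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local discovery in Bayesian networks breaks down when the Markov boundary of the target is large, because the tables needed by conditional independence tests grow exponentially. Hidden variables enlarge the boundary further. In this paper, we ask when a search of bounded order can still collect all but δ of the available information about the target. First, for networks whose hidden variables have no parents, we find an exact threshold for a branching number λ built from the contraction coefficients of the tables. For λ < 1, the optimal predictor is approximated by a polynomial whose degree depends neither on the size of the network nor on the size of the boundary. For every λ > 1 this is false. Second, below the threshold, a forward search finds an approximate Markov blanket in polynomial time. Its data size is polynomial in the local size of the network and logarithmic in the number of variables. Faithfulness, positivity and identifiability are not needed. Third, for arbitrary networks of bounded in-degree and arbitrary hidden sets, we prove that a budget on the squared link strengths bounds the total information that conditioning can bring to the target. This again gives a polynomial data size.

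**Keywords:** Bayesian network; local discovery; Markov blanket; hidden variable; low-degree polynomial; information flow

**Mathematics Subject Classification:** 62H22, 68Q32, 94A15

## 1. Introduction

A Markov boundary (MB) of a target $T$ is a minimal set of variables that makes all the others irrelevant to $T$ [2]. Finding it is the basic task of local discovery in Bayesian networks (BNs). The usual algorithms grow a candidate set by conditional independence (CI) tests.

Rong and Liu [1] studied the case of a large MB. They observed that the tests lose their power as the candidate set grows, so that the search stops too early. Like Aliferis et al. [3], they cap the order of the tests. They also hide variables one at a time, which leads to their extended Markov boundary (EMB). Both devices are explained through a picture, extending that of Cheng et al. [4], in which information flows through valves with resistance and limited data reach only part of the network.

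Their work leaves open whether a search of capped order can succeed for arbitrarily large boundaries, and how much data it needs. We answer this by giving the resistances a quantitative meaning. Our main result is an exact threshold for networks with hidden common causes. Below it, bounded order and polynomial time suffice, however large the boundary is. Above it, no bounded order suffices.

Section 2 poses three problems. Section 3 establishes the threshold. Section 4 reviews earlier work and gives the algorithm. Section 5 treats arbitrary hidden sets, and Section 6 concludes. The proofs are in Appendix A.

## 2. Motivation

Let $(\mathbb G,\mathbb P)$ be a BN over a finite set $V=\{T\}\cup O\cup H$. Each variable $X_v$ has at most $q$ states, parents $PA_v$, children $CH_v$ and table $P_v(x\mid a)$. The variables in $H$ are hidden. The data are $n$ independent copies of $(T,X_O)$, and $N=|O|$. The graph, the tables and the number of hidden variables are unknown. Logarithms are natural. We write KL for relative entropy and TV for total variation distance.

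Arbitrarily weak members of an MB cannot be detected from finite data, so we use the following goal.

**Definition 1.** A set $S\subseteq O$ is a *δ-blanket* of $T$ if
$$\mathrm E\,\|\mathbb P(T\mid X_O)-\mathbb P(T\mid X_S)\|^2\le\delta ,$$
where $\|\cdot\|$ is the Euclidean norm.

A minimal 0-blanket is an MB in the observed marginal. For $|H|=1$ it is the EMB of [1]. Pinsker's inequality gives $\|\mu-\nu\|^2\le 2\,\mathrm{TV}(\mu,\nu)^2\le \mathrm{KL}(\mu\|\nu)$. Hence $I(T;X_{O\setminus S}\mid X_S)\le\delta$ makes $S$ a δ-blanket.

**Example 1.** Put independent uniform signs $A_v$ on the vertices of a complete $D$-ary tree of depth $r$. The root is $T$, the leaves are observed, and the other vertices are hidden. For each edge $e=uv$, add an observed common child $Z_e=A_uA_v\sigma_e$, where the $\sigma_e$ are independent signs of mean $\theta\in(0,1)$. Call this BN $\mathcal T(D,r,\theta)$.

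Take $r=2$ and $\theta^2=1/D$. By Lemma 2 in Appendix A.2, the observed variables explain at least a third of the variance of $T$, yet any two of them are independent of $T$. Every $\frac1{12}$-blanket has at least $D^2/12$ members. An ordinary forward search therefore has no signal at its first step. Conditioning on a useful blanket would require $2^{\Omega(D^2)}$ cells.

This example suggests three problems.

**Problem $\mathscr P_1$** concerns the cap on the order. When is almost all information about $T$ visible in tables of bounded order, whatever the size of the blanket?

**Problem $\mathscr P_2$** concerns premature termination. Can a forward search collect that information with polynomial data and time?

**Problem $\mathscr P_3$** concerns hiding. By [1, Theorem 3], hiding one variable can merge its MB into that of $T$. Hiding many can spread the MB over the whole network. When does discovery remain local?

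## 3. Two sides of a threshold

This section addresses $\mathscr P_1$.

### 3.1. Strength of a table

The contraction coefficient of a stochastic matrix $R$ is the least $\eta(R)$ such that
$$\mathrm{KL}(\mu R\|\nu R)\le\eta(R)\,\mathrm{KL}(\mu\|\nu)\quad\text{for all }\mu,\nu .$$
The same constant contracts the $\chi^2$ divergence, and it is at most the largest TV distance between two rows [5, Theorems 1 and 3]. For multiplication by a random sign of mean θ, it equals $\theta^2$.

Put $H^+=H\cup\{T\}$. Call a node *exposed* if it has a parent in $H^+$. Write a parent configuration of an exposed node $v$ as $(s,b)$, where $s$ gives the parents in $O$ and $b$ gives those in $H^+$. Define
$$\eta_v=\max_s\ \eta\big(P_v(\cdot\mid s,\cdot)\big).$$
Let $E_u$ be the set of exposed descendants of $u$.

**Assumption 1 ($\mathscr A_1$).** Hidden variables have no parents. The target and the exposed nodes have at most $k$ parents. Moreover,
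$$|E_u|\le\Delta\quad\text{and}\quad\sum_{v\in E_u}\eta_v\le L\qquad(u\in H^+),$$
$$\sum_{v\in E_u}\eta_v\,\big|(PA_v\cap H)\setminus\{u\}\big|\le\lambda\qquad(u\in H).$$

Here $\Delta\ge1$ measures the size of the local structure, and λ is a branching number for information passing between hidden variables. The constant $L$ need not be small. Zeros in the tables and short cycles are allowed. The nodes of $O$ that are not exposed may have any number of parents and any tables.

In a two-layer network of hidden causes and observed effects, such as a noisy-OR diagnostic network, $E_u=CH_u$. The network $\mathcal T(D,2,D^{-1/2})$ satisfies $\mathscr A_1$ with $L=2$, $\lambda=0$ and $\Delta=D+1$.

### 3.2. The threshold

A *cell of order $j$* is an indicator $1[X_U=x_U]$ with $U\subseteq O$ and $|U|=j$. A function has *complexity $K$* if it is a linear combination of cells of order at most $K$ whose absolute coefficients sum to at most $(2\Delta)^K$.

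**Theorem 1.** *Fix $q,k,L$, $\lambda<1$ and $\delta>0$. There is $K=K(q,k,L,\lambda,\delta)$ with the following property. For every Δ, every BN satisfying $\mathscr A_1$ and every state $t$, some function $g_t$ of complexity $K$ satisfies*
$$\mathrm E\big(\mathbb P(T=t\mid X_O)-g_t(X_O)\big)^2\le\delta .$$

The order $K$ is independent of Δ, $N$ and $|H|$. As Example 1 shows, $g_t$ may have to involve an unbounded number of variables.

**Theorem 2.** *For every $\lambda>1$ there are $D$, $\theta<1$ and $\delta>0$ such that, for every $r\ge1$, the network $\mathcal T(D,r,\theta)$ satisfies $\mathscr A_1$ with $q=k=2$, $L=\lambda$ and $\Delta=D+1$, and:*

*a) every linear combination $g$ of cells of order at most $r$ has $\mathrm E(\mathbb P(T=1\mid X_O)-g)^2\ge\delta$;*

*b) every δ-blanket has at least $\delta\theta^{-2r}$ members.*

Thus $\lambda=1$ is the exact threshold. Theorem 2 is the familiar Kesten–Stigum phenomenon [9] in our setting. The new direction is Theorem 1.

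**Remark 1.** Theorem 1 covers networks without correlation decay under worst-case evidence. Arrange hidden signs in a line, and give each consecutive pair $D$ children of the form $Z_e$ with $\theta^2=1/(4D)$. Then $\lambda\le1/2$. If all the children equal $+1$, the posterior is an Ising chain with coupling at least $\sqrt D/2$. Its correlation length is unbounded as $D$ grows.

## 4. Local discovery algorithms

This section addresses $\mathscr P_2$.

### 4.1. Existing results

The algorithms in [1, 3] assume faithfulness and rely on assumptions about the reliability of their tests. Lee et al. [11] relax faithfulness to a higher-order version. Gao and Aragam [12] give finite-sample guarantees for greedy MB search under further conditions on the distribution. Klivans and Meka [13] learn fully observed Markov random fields, with data size exponential in the sum of the absolute link strengths at a node.

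With hidden variables, existing guarantees use, for example, large girth and correlation decay [14], random-like structure [15], or bounded sums of absolute weights [16]. The last work, on restricted Boltzmann machines, also approximates conditional probabilities by polynomials. In Example 1, the absolute link strengths at a node sum to about $\sqrt D$.

Montanari and Wein [17] relate polynomials of constant degree to approximate message passing in rank-one matrix estimation. Chandrasekaran et al. [18] obtain low-degree approximations under dependent distributions from localization schemes. Theorem 1 concerns arbitrary graphs, and applies in the situation of Remark 1.

The closest information bounds are those of Polyanskiy and Wu [6] and Abbe and Boix-Adserà [8]. For two-layer networks, [6, Theorem 2] bounds the conditional information between causes by a percolation probability. This shows that distant variables are irrelevant when the percolation is subcritical. It leaves a neighborhood of $\Delta^{O(\log(1/\delta))}$ variables, whose table is exponentially large, and it does not bound the order of the predictor.

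Our proof of Theorem 1 turns the contraction step of [6] into an explicit recursive predictor, in the spirit of Weitz's computation tree [10]. We order the recursion so that every long sum is a martingale with bounded drift. This removes Δ from the degree.

### 4.2. Low-order forward search

The algorithm never conditions on the current candidate set. It keeps a numerical summary of that set and looks for a small cell correlated with the residual. The update is that of Frank and Wolfe [19]. Write $\hat{\mathrm E}$ for the sample mean.

**Algorithm 1:** `LOFS` (low-order forward search)

**Input:** the data, $K$, Δ and δ. **Output:** a set $S$ and predictors $\hat g_t$.

1. Put $S\leftarrow\emptyset$, $B\leftarrow(2\Delta)^K$ and $J\leftarrow\lceil64qB^2/\delta\rceil$.
2. For each state $t$, put $\hat g_t\leftarrow0$ and repeat the following for $j=0,\dots,J-1$.
   - Find a cell φ of order at most $K$ and a sign σ maximizing $\sigma\,\hat{\mathrm E}[(1[T=t]-\hat g_t)\varphi]$.
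   - Put $\hat g_t\leftarrow\frac j{j+2}\hat g_t+\frac2{j+2}B\sigma\varphi$.
   - Add the variables of φ to $S$.
3. Return $S$ and $(\hat g_t)_t$.

### 4.3. Theoretical basis of `LOFS`

**Theorem 3.** *Fix $q,k,L$, $\lambda<1$ and $\delta\in(0,1)$. There are constants $K$ and $C$ such that the following holds for every BN satisfying $\mathscr A_1$ and every $\alpha\in(0,1/2)$. If*
$$n\ge(2\Delta)^C\log(N/\alpha),$$
*then, with probability at least $1-\alpha$, `LOFS` returns a δ-blanket of size at most $(2\Delta)^C$, together with predictors satisfying*
$$\sum_t\mathrm E\big(\mathbb P(T=t\mid X_O)-\hat g_t\big)^2\le\delta .$$
*It uses at most $nN^K(2\Delta)^C$ arithmetic operations.*

The algorithm depends on the data only through tables of at most $2K+1$ variables. It does not identify the hidden variables. Inequality (A.4) shows why it does not run out of signal prematurely: as long as the predictor is poor, some cell of order at most $K$ has residual correlation of size at least a constant times $1/B$.

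## 5. Hiding arbitrary variables

This section addresses $\mathscr P_3$. Hidden variables may now have parents, and they may form hierarchies of any depth. The condition involves only a node and its children.

Let $\varepsilon_v$ be the least nonnegative number such that $P_v(x\mid a)\le(1+\varepsilon_v)P_v(x\mid a')$ for all $x,a,a'$.

**Assumption 2 ($\mathscr A_2$).** Every node has at most $k\ge1$ parents, and
$$\beta_u:=\varepsilon_u^2+\sum_{c\in CH_u}\varepsilon_c^2\le(120k)^{-2}\qquad(u\in V).$$

Let $d$ denote distance in the moral graph. Other components are irrelevant to $T$, so we assume that this graph is connected.

**Theorem 4.** *Under $\mathscr A_2$,*
$$\sum_{y\in V}2^{d(T,y)}\max_{Z\subseteq V}I(T;X_y\mid X_Z)\le3\log q .$$

Each variable may use its own most favorable conditioning set. Two consequences follow.

- **Extended boundaries are essentially local.** By the chain rule, for every choice of $H$, the set $\{y\in O:d(T,y)<r\}$ is a $(3\cdot2^{-r}\log q)$-blanket.
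- **Data have a limited reach.** Consider any test of level α for the null hypothesis $T\perp X_y\mid X_Z$. By Pinsker's inequality, its power is at most $\alpha+\sqrt{nI(T;X_y\mid X_Z)/2}$. So at most $6n\log q$ variables can be detected with power $\alpha+1/2$, even with a free choice of $Z$. All of them lie within distance $\log_2(6n\log q)$ of $T$.

The second statement is a precise form of the "data-driven force" of [1].

**Theorem 5.** *Assume $\mathscr A_2$, and let every node have at most $\Delta\ge1$ children. Let $\delta,\alpha\in(0,1/2)$ and put $m_*=(2\Delta)^{C\log(1/\delta)}$ for a suitable $C=C(k,q)$. For every hidden set, a δ-blanket of size at most $m_*$ can be found with probability at least $1-\alpha$ from $m_*\log(N/\alpha)$ samples.*

The quadratic form of the budget is optimal. For $k=2$, both theorems fail if the bound on $\beta_u$ is replaced by any constant larger than 4 (Appendix A.2).

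Earlier bounds on this scale treat the flow from a source to its descendants without conditioning [5, 7], or two-layer networks [6, 8]. Arguments valid for all evidence, such as Dobrushin's [20] or the cluster expansion of [21], work with first powers of the link strengths. Theorem 4 allows every graph and every conditioning set, while $\sum_{c\in CH_u}\varepsilon_c$ may be of order $\sqrt\Delta$.

## 6. Conclusions and Discussion

A large blanket does not by itself require tests of high order. With hidden common causes, bounded order and polynomial time suffice for $\lambda<1$, and bounded order can fail for every $\lambda>1$. With arbitrary hidden sets, a quadratic budget keeps discovery local and its data size polynomial.

We end with two remarks on scope.

- *Constants.* The order $K$ obtained from the proof grows quickly as δ decreases, and the constant in $\mathscr A_2$ is not optimized. We make no claim about practical running times. The case $\lambda=1$ is not settled.
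- *Time under $\mathscr A_2$.* The procedure in Theorem 5 is an exhaustive search. We have not proved Theorem 1 under $\mathscr A_2$, and this extension remains open.

## A. Proofs

### A.1. Proof of Theorem 1

We construct a recursive predictor, bound its error, and then replace it by a polynomial.

**Step 1: the predictor.** Fix $\gamma\in(0,1)$. For an exposed node $c$, let $\bar P_c(x\mid s)$ be the uniform average of $P_c(x\mid s,b)$ over $b$. Put
$$\xi_{c,b}(x,s)=(1-\gamma)\Big(\frac{P_c(x\mid s,b)}{\bar P_c(x\mid s)}-1\Big)\in[\gamma-1,q^k],$$
with $\xi_{c,b}=0$ where $\bar P_c=0$.

Call $A\subseteq V$ *closed* if it contains every non-hidden parent of each of its members. Adding hidden nodes preserves this property. For $u\in H^+$ and $A\not\ni u$ with $A\cup\{u\}$ closed, we define a distribution $Q_r(x_u\mid x_A)$ by induction on $r$.

Let $Q_0$ be uniform. For a set $U$ of hidden nodes outside a closed set $A$, define $Q_r(x_U\mid x_A)$ by the chain rule, in a fixed order.

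To define $Q_{r+1}(\cdot\mid x_A)$, list the descendants of $u$ in $A$ in topological order as $c_1,\dots,c_m$. Put
$$A_0=A\setminus\{c_1,\dots,c_m\},\qquad A_i=A_0\cup\{u,c_1,\dots,c_{i-1}\}\quad(i\ge1).$$
These sets are closed. For $i\ge1$, the set $A_i$ contains all non-hidden parents of $c_i$ and none of its descendants. The same holds for $A_0$ and $u$.

Let $\pi(x_u)$ be the table of $u$, averaged over its parents outside $A_0$ using $Q_r(\cdot\mid x_{A_0})$. For hidden $u$, this is its marginal law.

For an exposed $c=c_i$, let $W_{c,\cdot}$ be the following distribution of the configuration $b$. Parents in $A_i$ take their given values, and the others are drawn from $Q_r(\cdot\mid x_{A_i})$. Put
$$y_c=\sum_bW_{c,b}\,\xi_{c,b}(x_c,s),\qquad \ell(x_u)=\sum_{c\in E_u\cap A}\log(1+y_c),$$
and define
$$Q_{r+1}(x_u\mid x_A)=\frac{\pi(x_u)e^{\ell(x_u)}}{\sum_{x'}\pi(x')e^{\ell(x')}} .\tag{A.1}$$

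**Step 2: its error.** Define the predictive distributions
$$R_i=\bar P_c\cdot(1+y_c)=(1-\gamma)\sum_bW_{c,b}P_c(\cdot\mid s,b)+\gamma\bar P_c(\cdot\mid s)$$
for exposed $c=c_i$, and let $R_i$ be the table of $c_i$ otherwise. Neither $\bar P_c$ nor a non-exposed table involves $x_u$. Hence, almost surely, (A.1) is the conditional law of $x_u$ under the joint distribution $\pi\prod_iR_i$. The chain rule for KL gives
$$\mathrm E\,\mathrm{KL}\big(\mathbb P(X_u\mid X_A)\,\|\,Q_{r+1}\big)\le \mathrm E\,\mathrm{KL}\big(\mathbb P(X_u\mid X_{A_0})\,\|\,\pi\big)+\sum_i\mathrm E\,\mathrm{KL}\big(\mathbb P(X_{c_i}\mid X_{A_i})\,\|\,R_i\big).\tag{A.2}$$

Let $e_r$ be the largest expected KL error of $Q_r$, over hidden $u$ and closed $A\not\ni u$. Then $e_0\le\log q$.

The non-exposed terms in (A.2) vanish. For exposed $c=c_i$, the Markov condition says that $\mathbb P(X_c\mid X_{A_i})$ is the image of the true conditional law of $b$ under $P_c(\cdot\mid s,\cdot)$. By convexity of KL, the definition of $\eta_c$ and the chain rule, this term is at most
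$$\eta_c\,\big|(PA_c\cap H)\setminus\{u\}\big|\,e_r+\gamma\,\eta_c\,k\log q .$$
For hidden $u$, the first term of (A.2) is zero. Therefore
$$e_{r+1}\le\lambda e_r+\gamma Lk\log q .\tag{A.3}$$

For $u=T$ and $A=O$, the right side of (A.2) is at most $k(1+L)e_r+\gamma Lk\log q$. Since $\lambda<1$, we can fix $r$ and γ, depending only on $q,k,L,\lambda,\delta$, such that
$$\mathrm E\,\|\mathbb P(T\mid X_O)-Q_{r+1}(T\mid X_O)\|^2\le\delta/4 .$$

**Step 3: a calculus of approximation.** Formula (A.1) evaluates the recursion at false values of hidden variables. We therefore need estimates that hold whatever the true values are.

For an assignment $h$ to $H^+$, let $\mathbb P^h(x_O)=\prod_{v\in O}P_v(x_v\mid x_{PA_v})$, with $H^+$ fixed at $h$. This is a BN on $O$. Put
$$\|g\|_p=\max_h\big(\mathrm E^h|g|^p\big)^{1/p}.$$
Bounding the table of $T$ by 1 and summing over its states gives $\mathrm Eg^2\le q\|g\|_2^2$ for every function $g$ of $X_O$.

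From now on, families of functions range over all BNs satisfying $\mathscr A_1$ with the given $q,k,L,\lambda$ and any Δ. Constants are uniform over a family. Call a family *tame* if, for every $p\ge2$:

- its $\|\cdot\|_p$ norms are bounded;
- for every $\zeta>0$ there is $K$ such that each member is within ζ, in $\|\cdot\|_p$, of a function of complexity $K$ in the same variables.

Under multiplication, orders add and the bounds on coefficient sums multiply. By Hölder's inequality, sums and products of boundedly many tame functions are therefore tame. A family that can be approximated uniformly by tame families, in each $\|\cdot\|_p$, is also tame.

Call a family *light* if $\mathrm E^he^{a|g|}$ is uniformly bounded for each $a>0$.

**Lemma 1.**

*a) If $g_1,\dots,g_j$ are tame and light, and Φ is a fixed bounded continuous function on $\mathbb R^j$, then $\Phi(g_1,\dots,g_j)$ is tame.*

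*b) Let $c=c_i$ range over $E_u\cap A\cap O$. Let the $W_c$ form a tame family, where $W_c$ is a function of $X_{A_i\cap O}$ and $|W_c|\le1$. Let $\xi_c(x,s)$ satisfy, for all $s$ and $b$,*
$$|\xi_c|\le C,\qquad\Big|\sum_xP_c(x\mid s,b)\,\xi_c\Big|\le C\eta_c,\qquad\sum_xP_c(x\mid s,b)\,\xi_c^2\le C\eta_c .$$
*Then $\sum_cW_c\xi_c$ is tame and light.*

*Proof.* a) Choose a box containing $g=(g_1,\dots,g_j)$ with probability at least $1-\zeta$ under every $\mathbb P^h$. Choose a trigonometric polynomial within ζ of Φ on the box and bounded everywhere by $\sup|\Phi|+1$. Since ζ is arbitrary, it suffices to treat the real and imaginary parts of $e^{iz}$, where $z$ is a fixed linear combination of the $g_i$.

The Taylor remainder after $l$ terms is at most $|z|^l/l!\le2^{-l}e^{2|z|}$. By lightness, it tends to zero uniformly in each $\|\cdot\|_p$. The Taylor polynomials are tame, which proves a).

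b) Under $\mathbb P^h$, the law of $X_{c_i}$ given $X_{A_i\cap O}$ is a row $P_c(\cdot\mid s,b)$. These conditioning sets increase with $i$. For real $a$, the conditional mean of $e^{aW_c\xi_c}$ is at most $1+C_a\eta_c$. Multiplying these bounds and using $\sum_c\eta_c\le L$ proves lightness.

Next choose $\tilde W_c$ of complexity $K$, in the same variables as $W_c$, so that $w_c=W_c-\tilde W_c$ has $\|w_c\|_p\le\zeta$. Split $w_c\xi_c$ into its conditional mean and a martingale difference $d_c$. The sum of the conditional means has norm at most $CL\zeta$.

For $p\ge2$, the Burkholder–Rosenthal inequality [22] states that
$$\mathrm E^h\Big|\sum_cd_c\Big|^p\le C_p\Big[\mathrm E^h\Big(\sum_c\mathrm E^h[d_c^2\mid\text{past}]\Big)^{p/2}+\sum_c\mathrm E^h|d_c|^p\Big].$$
Here $\mathrm E^h[d_c^2\mid\text{past}]\le C\eta_cw_c^2$ and $\mathrm E^h|d_c|^p\le(2C)^{p-2}C\eta_c\zeta^p$. By Minkowski's inequality, the first term in the bracket is at most $(CL\zeta^2)^{p/2}$. Hence $\|\sum_cw_c\xi_c\|_p\le C'\zeta$, with $C'$ independent of Δ.

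Finally, each $\xi_c$ is a bounded combination of at most $q^{k+1}$ cells of order at most $k+1$, and there are at most Δ summands. So $\sum_c\tilde W_c\xi_c$ has bounded complexity. ∎

**Step 4: the predictor is tame.** Regard $Q_r(x_u\mid x_A)$ as a function of $X_{A\cap O}$, with the values on $H^+$ as parameters. We show by induction on $r$ that these functions form a tame family. This is clear for $r=0$. If it holds for $r$, then π and the $W_{c,b}$ are tame.

Apply $\chi^2$ contraction to the point mass at $b$ and the uniform law. This gives
$$\chi^2\big(P_c(\cdot\mid s,b)\,\|\,\bar P_c(\cdot\mid s)\big)\le q^k\eta_c .$$
Also, $\sum_x\bar P_c\,\xi_{c,b}=0$, and every row of $P_c(\cdot\mid s,\cdot)$ is at most $q^k\bar P_c$. So under any row, $\xi_{c,b}$ has second moment at most $q^{2k}\eta_c$. By the Cauchy–Schwarz inequality, its mean is at most $q^k\eta_c$ in absolute value.

Thus each $\xi_{c,b}$ satisfies the hypotheses of Lemma 1(b). So does each product of boundedly many of them, by the second-moment bound. Expanding the powers of $y_c$, we conclude that $\sum_c\psi(y_c)$ is tame and light for every fixed polynomial ψ with $\psi(0)=0$. Here the sum is over $c\in E_u\cap A\cap O$.

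The function $(\log(1+y)-y)/y^2$ is continuous on $[\gamma-1,q^k]$. For every $\zeta>0$, some such ψ therefore satisfies $|\log(1+y)-\psi(y)|\le\zeta y^2$ on this interval. Since $\sum_cy_c^2$ is light, $\sum_c\log(1+y_c)$ is tame and light.

The only other possible term of ℓ has $c=T$. It is bounded, and it is tame by Lemma 1(a). So each $\ell(x_u)$ is tame and light.

The right side of (A.1) is a bounded continuous function of $(\pi,\ell)$ on the product of a simplex and $\mathbb R^q$. It extends to a bounded continuous function on $\mathbb R^{2q}$. Lemma 1(a) completes the induction.

Now choose $g_t$ of bounded complexity with $q\|Q_{r+1}(t\mid X_O)-g_t\|_2^2\le\delta/4$. Step 2 and the triangle inequality prove the theorem. ∎

### A.2. Proof of Theorem 2

**Lemma 2.** *In $\mathcal T(D,r,\theta)$, put $\mu=D\theta^2$ and $m_S=\mathrm E[T\mid X_S]$ for $S\subseteq O$. Then:*

*a) $T$ is independent of $X_S$ if $|S|\le r$;*

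*b) $\mathrm Em_O^2\ge\mu^r/\sum_{j=0}^r\mu^j$;*

*c) $\mathrm Em_S^2\le2|S|\theta^{2r}$.*

*Proof.* a) Consider the vertices joined to the root by edges whose variables lie in $S$. No leaf belonging to $S$ is among them, since that would require $r+1$ members of $S$. Flipping the signs of these vertices preserves $X_S$ and reverses $T$.

b) For a leaf $l$, let $Y_l$ be $A_l$ times the product of the $Z_e$ on its path from the root. Then $Y_l=T\prod_e\sigma_e$. For $Y=\sum_lY_l$, we have
$$\mathrm E[TY]=(D\theta)^r,\qquad \mathrm EY^2\le D^r\sum_{j=0}^r\mu^j .$$
Now use $\mathrm Em_O^2\ge(\mathrm E[TY])^2/\mathrm EY^2$.

c) We use [6, Theorem 1]. It bounds the information about the root, in all edge variables together with a set of vertex signs, by $\log2$ times the probability that bond percolation with parameter $\theta^2$ joins the root to that set. Hence $I(T;X_S)\le|S|\theta^{2r}\log2$. Pinsker's inequality gives $\mathrm Em_S^2\le2I(T;X_S)$. ∎

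The error in Definition 1 equals $\frac12(\mathrm Em_O^2-\mathrm Em_S^2)$. This gives the claims in Example 1.

Given $\lambda>1$, choose $D$ and θ with $\mu>1$ and $(D+1)\theta^2\le\lambda$. Each hidden node has $D+1$ children, each with $\eta_c\le\theta^2$, so $\mathscr A_1$ holds. Put $\delta=(1-1/\mu)/4$. Then $\mathrm Em_O^2\ge4\delta$.

By Lemma 2(a), $m_O$ is orthogonal to every cell of order at most $r$. Since $\mathbb P(T=1\mid X_O)=(1+m_O)/2$, part a) of the theorem follows. A δ-blanket must have $\mathrm Em_S^2\ge2\delta$, so Lemma 2(c) gives part b). ∎

In these networks, $\beta_u\le(D+1)\cdot4\theta^2/(1-\theta)^2$. This is arbitrarily close to 4 when μ is close to 1 and $D$ is large, which proves the optimality statement in Section 5.

### A.3. Proof of Theorem 3

Take $K$ from Theorem 1 with accuracy $\delta'=\delta/(4q)$. Fix $t$, and put
$$Y=1[T=t],\qquad f=\mathrm E[Y\mid X_O],\qquad R(g)=\mathrm E(Y-g)^2 .$$
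Then $R(g)-R(f)=\mathrm E(f-g)^2$. Let $\mathcal C$ be the convex hull of the functions $\pm B\varphi$, where φ is a cell of order at most $K$. Some $g^*\in\mathcal C$ has $\mathrm E(f-g^*)^2\le\delta'$. By convexity, every $g\in\mathcal C$ satisfies
$$\mathrm E(f-g)^2\le\delta'+4B\max_\varphi\big|\mathrm E[(Y-g)\varphi]\big| .\tag{A.4}$$

By Hoeffding's inequality, the stated data size ensures the following with probability at least $1-\alpha$. The means of $Y$, of all $Y\varphi$ and of all $\varphi\varphi'$ are estimated to within $\delta'/(1+B)^2$. On this event, the empirical risk satisfies $|\hat R-R|\le\delta'$ throughout $\mathcal C$.

Let $a_j$ be the excess of $\hat R$ over $\min_{\mathcal C}\hat R$ after $j$ updates. The chosen $B\sigma\varphi$ minimizes the linearization of $\hat R$ over $\mathcal C$. Functions in $\mathcal C$ are bounded by $B$. Expanding the square therefore gives
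$$a_{j+1}\le\frac j{j+2}\,a_j+\frac{16B^2}{(j+2)^2}.$$
By induction, $a_j\le16B^2/(j+2)$ for $j\ge1$. So $a_J\le\delta'$, and $\mathrm E(f-\hat g_t)^2\le4\delta'=\delta/q$.

Each $\hat g_t$ is a function of $X_S$, and $\mathbb P(T=t\mid X_S)$ is the best such approximation to $f$. Summing over $t$ shows that $S$ is a δ-blanket. Finally, $|S|\le qKJ$, and each update examines at most $(qN+1)^K$ cells. ∎

### A.4. Proof of Theorem 4

We need two information inequalities. The first is a standard contraction estimate, of the kind used in [23].

**Lemma 3.**

*a) Let $T\to F\to Y$ be a Markov chain whose last kernel satisfies $R(y\mid a)\ge m(y)>0$ and $|R(y\mid a)-R(y\mid a')|\le w(y)$. Then*
$$I(T;Y)\le\frac12\sum_y\frac{w(y)^2}{m(y)}\;I(T;F).$$

*b) Let $T,F,Y,W$ be finite random variables under $\mathbb P$. Let $\mathbb P'$ have density $h(F)$ with respect to $\mathbb P$, where $|h-1|\le\kappa\le1/10$. Then information $I'$ under $\mathbb P'$ satisfies*
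$$I'(T;Y\mid W)\le3I(T;Y\mid W)+6\kappa^2I(T;F\mid Y,W).$$

*Proof.* a) We have
$$\mathrm{KL}(\mu R\|\nu R)\le\chi^2(\mu R\|\nu R)\le\mathrm{TV}(\mu,\nu)^2\sum_yw(y)^2/m(y).$$
Apply Pinsker's inequality with $\mu=\mathbb P(F\mid T)$ and $\nu=\mathbb P(F)$, and average.

b) Put $\nu=\mathbb P(T\mid W)$, $\mu=\mathbb P(T\mid Y,W)$ and $\mu'=\mathbb P'(T\mid Y,W)$. Then $\mu'(t)=\mu(t)(1+u_t)$, where
$$u_t=\frac{\mathrm E[h\mid t,Y,W]-\mathrm E[h\mid Y,W]}{\mathrm E[h\mid Y,W]} .$$
Thus $|u_t|$ is at most $2\kappa/0.9$ times the TV distance between $\mathbb P(F\mid t,Y,W)$ and $\mathbb P(F\mid Y,W)$. It follows that
$$|u_t|\le2/9,\qquad \mathrm E\sum_t\mu(t)u_t^2\le2.5\,\kappa^2I(T;F\mid Y,W).$$

Let $\phi(s)=s\log s-s+1$. Direct calculation gives
$$\phi(s(1+u))=(1+u)\phi(s)+u(s-1)+s\phi(1+u).$$
We also have $\phi(1+u)\le u^2$, $(\sqrt s-1)^2\le\phi(s)$ and $s-1=2\sqrt s(\sqrt s-1)-(\sqrt s-1)^2$. Together these yield
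$$\phi(s(1+u))\le(2+2|u|)\phi(s)+2su^2 .$$
Take $s=\mu(t)/\nu(t)$ and sum against ν. This gives
$$\mathrm{KL}(\mu'\|\nu)\le\tfrac{22}9\,\mathrm{KL}(\mu\|\nu)+2\sum_t\mu(t)u_t^2 .$$
Finally, $I'(T;Y\mid W)\le\mathrm E'\,\mathrm{KL}(\mu'\|\nu)\le1.1\,\mathrm E\,\mathrm{KL}(\mu'\|\nu)$. ∎

**Step 1: valves.** Delete states of probability zero, so that all tables are positive. Put
$$p=\frac1{12k},\qquad \kappa_v=\frac{\varepsilon_v}p\le\frac1{10},\qquad F_v=PA_v\cup\{v\}.$$
Let $P_v^0$ be one fixed row of $P_v$, and put $P_v^1=P_v^0+(P_v-P_v^0)/p$. The ratio $h_v=P_v^1/P_v$ satisfies $|h_v-1|\le\kappa_v$, so $P_v^1$ is a table.

Give each node an independent valve $\omega_v$, which is open ($\omega_v=1$) with probability $p$. Generate $X_v$ from $P_v^{\omega_v}$. As in Doeblin's splitting, $X$ still has law $\mathbb P$, and a closed node ignores its parents. Given $X$ and the other valves, $c$ is open with probability $p\,h_c(X_{F_c})$.

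Let $C_y$ consist of $y$ and the nodes reached from it by directed paths whose later nodes are all open. Let $\Omega_y$ record the valves of all children of $C_y$. It determines $C_y$ and does not involve $\omega_y$.

A *view* is a random variable of the following kind. A decision tree inspects valves. The view consists of the leaf reached, together with $X_Z$ for a set $Z$ specified by that leaf. Adding $\Omega_y$ or further coordinates of $X$ to a view gives another view. Define
$$M(y)=\max_WI(T;X_y\mid W),\qquad M_1(y)=\max_WI(T;\Omega_y\mid W),\qquad M_2(y)=\max_WI(T;X_{C_y}\mid W).$$
The first two maxima are over all views. The third is over views that always inspect the valves in $\Omega_y$. Write $M(F)=\sum_{u\in F}M(u)$. The chain rule gives
$$I(T;X_F\mid W)\le M(F),\qquad M(y)\le M_1(y)+M_2(y).$$

Given a view $W$, let $W^c$ be the view obtained by answering "open" to every query about $c$. On the event $\omega_c=1$, the two views are equivalent. Conditioning on this event multiplies the law of $X$ and the other valves by $h_c$. So for $Y=\Omega_c$, or for $Y=X_{C_c}$ when $W^c$ inspects $\Omega_c$, Lemma 3(b) gives
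$$I(T;Y\mid W,\omega_c=1)\le3I(T;Y\mid W^c)+6\kappa_c^2M(F_c).\tag{A.5}$$

**Step 2: the information in the valves.** Reveal $\Omega_y$ one child $c\in CH_y$ at a time. First reveal $\omega_c$, and then reveal $\Omega_c$ if $c$ is open. At each stage the conditioning variable is a view.

On leaves where $\omega_c$ is already known, it contributes nothing. On the other leaves, apply Lemma 3(a) with $w=2p\kappa_c$, $m(1)=0.9p$ and $m(0)=0.9$. The contribution of $\omega_c$ is then at most $3p\kappa_c^2M(F_c)$.

The contribution of $\Omega_c$ is $p$ times the left side of (A.5). Hence
$$M_1(y)\le\sum_{c\in CH_y}\big[3pM_1(c)+9p\kappa_c^2M(F_c)\big].\tag{A.6}$$

**Step 3: the information in the cluster.** Let $W$ inspect $\Omega_y$. Let $W^\circ$ be obtained by replacing $Z$ with $Z\setminus C_y$ at every leaf. By the chain rule,
$$I(T;X_{C_y}\mid W)\le I(T;X_{C_y}\mid W^\circ).$$
Expand the right side by revealing $X_y$ first, and then $X_{C_c}$ for each open child $c$ in turn. By (A.5), the child $c$ contributes at most $3pM_2(c)+6p\kappa_c^2M(F_c)$.

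To bound $I(T;X_y\mid W^\circ)$, fix a leaf. Every child of $C_y$ outside $C_y$ is closed. So, given the leaf and $X_{V\setminus C_y}$, the variable $X_y$ is drawn from $P_y$, $P_y^0$ or $P_y^1$ applied to its parents.

If $T\notin C_y$, apply Lemma 3(a) with $w(x)=\kappa_y\min_aP_y(x\mid a)$ and $m(x)=0.9\min_aP_y(x\mid a)$. The resulting contraction factor is at most $\kappa_y^2$. If $T\in C_y$, use the bound $\log q$. Averaging over the leaves gives
$$M_2(y)\le\mathbb P(T\in C_y)\log q+\kappa_y^2M(PA_y)+\sum_{c\in CH_y}\big[3pM_2(c)+6p\kappa_c^2M(F_c)\big].\tag{A.7}$$

**Step 4: summation.** The clusters $C_y$ may be very large. Each node has at most $k$ parents, however, so the inequalities contract after summing over $y$. Put
$$a_y=2^{d(T,y)},\qquad \Sigma=\sum_ya_y\big(M_1(y)+M_2(y)\big).$$
Weights within a family $F_c$ differ by a factor of at most 2. Multiply (A.6) and (A.7) by $a_y$ and sum. There are three kinds of terms.

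- At most $k^j$ directed paths of length $j$ end at $T$. Hence $\sum_ya_y\mathbb P(T\in C_y)\le\sum_{j\ge0}(2kp)^j=6/5$.
- The terms containing $M_1(c)$ or $M_2(c)$ contribute at most $6kp\,\Sigma=\Sigma/2$.
- For every $u$, we have $\sum_{c:\,u\in F_c}\kappa_c^2=144k^2\beta_u\le1/100$. So the remaining terms contribute at most
$$2(1+15kp)\sum_c\kappa_c^2\sum_{u\in F_c}a_uM(u)\le0.045\,\Sigma .$$

Therefore $\Sigma\le1.2\log q+0.545\,\Sigma$. As Σ is finite, $\Sigma\le3\log q$. Every $X_Z$ is a view, so the theorem follows. ∎

### A.5. Proof of Theorem 5

Put $\gamma=\delta/12$ and $r=\lceil\log_2(3\gamma^{-2}\log q)\rceil$. Let $S_0=\{y\in O:d(T,y)<r\}$. By Theorem 4 and Pinsker's inequality,
$$\mathrm E\,\mathrm{TV}\big(\mathbb P(T\mid X_O),\mathbb P(T\mid X_{S_0})\big)\le\gamma .$$
Moreover, $|S_0\cup\{T\}|\le b:=(1+k+k\Delta)^r$.

Let $j=\lceil\log(b/\gamma)\rceil$. Keep only the nodes having a directed path of length at most $j$ into $S_0\cup\{T\}$. There are at most $m=b(k+1)^j$ of them. If a kept node has a discarded parent, replace its table by $P_v^0$.

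Couple the two networks using the valves of Appendix A.4. They agree on $S_0\cup\{T\}$ unless a directed path of length $j$, with all nodes open, ends in that set. This has probability at most $b(kp)^j\le\gamma$.

Next, round each row to a distribution whose entries are multiples of $1/\lceil qm/\gamma\rceil$. This changes the joint law by at most γ in TV. The law of $(T,X_{S_0})$ has now changed by at most $2\gamma$ in total.

Let $g$ be the conditional law of $T$ given $X_{S_0}$ in the rounded network, taken to be uniform where undefined. Its expected TV distance from $\mathbb P(T\mid X_{S_0})$ is at most $4\gamma$. Therefore
$$\mathrm E\,\|\mathbb P(T\mid X_O)-g\|^2\le10\gamma .$$

Consider the predictors of all rounded networks with at most $m$ nodes and in-degree at most $k$. Their nodes are labeled as $T$, as members of $O$, or as hidden. The logarithm of the number of these predictors is $O_{k,q}(m\log(Nm/\gamma))$.

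Choose the predictor with the least empirical squared loss against the indicator vector of $T$. This loss lies in $[0,2]$. By Hoeffding's inequality, the stated data size estimates all the risks to within γ, with probability at least $1-\alpha$. The chosen predictor then has excess risk at most $12\gamma=\delta$.

As in Appendix A.3, its observed variables form a δ-blanket. There are at most $m\le(2\Delta)^{C\log(1/\delta)}$ of them. ∎

## B. Acronyms

BN: Bayesian network. CI: conditional independence. EMB: extended Markov boundary. KL: Kullback–Leibler divergence. LOFS: low-order forward search. MB: Markov boundary. TV: total variation.
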